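# Sharper Smoothness under Reduction Mappings: A Short Proof via Spectral Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

A reduction mapping expresses some variables of an optimisation problem as functions of the others. Markou, Ajanthan and Gould showed that this lowers the smoothness constant by an amount determined by a spectral gap and an angle. We give a short proof of their theorem with the same constant. Clipping the eigenvalues of the Hessian at one fixed level splits it into two matrices, and the triangle inequality gives the bound. The argument covers affine and nonlinear mappings, and it extends to clusters of large eigenvalues with no gap. The companion statement on the Morse–Bott constant is false in its published generality. We give a counterexample and prove a sharp replacement, which recovers the published constant when the graph of the mapping contains the solution manifold.

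## 1 Introduction

The step size of gradient descent is limited by the largest curvature of the objective. If that curvature is concentrated in a few directions, one may hope to take longer steps by searching over a surface that avoids them. Reduction mappings provide such surfaces: they replace $f(x_1,x_2)$ by $F(x_1)=f(x_1,\Psi(x_1))$, where $\Psi$ records what is known about the solution.

Markou, Ajanthan and Gould [1] quantified the gain. Suppose that the top singular value of $\nabla^2 f$ is separated from the others by $\Delta_{\max}$. Suppose also that its singular vectors make an angle of cosine at most $1-\varepsilon$ with the graph of $\Psi$. Their main theorem [1, Theorem 1] states that, for affine $\Psi$, the smoothness constants satisfy

$$\beta_F\le\beta_f-\Delta_{\max}(2\varepsilon-\varepsilon^2).$$

For nonlinear $\Psi$, a correction term is added [1, Theorem 2].

Our starting point is to write the right-hand side as

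$$(\beta_f-\Delta_{\max})+(1-\varepsilon)\cdot\Delta_{\max}\cdot(1-\varepsilon)$$

and to match each summand with a matrix. *The Hessian is a matrix of norm at most $\beta_f-\Delta_{\max}$ plus an excess of norm at most $\Delta_{\max}$, and restriction to the graph shrinks the excess by a factor $1-\varepsilon$ on each side.*

### 1.1 Contributions

The only earlier proof we know is the original one [1, Appendices C and E]. It computes the reduced Hessian block by block and then takes four steps. These are a Courant–Fischer comparison, a transfer of the angle condition to tangent vectors, an eigenbasis expansion of the absolute Rayleigh quotient, and a conversion of the resulting pointwise bound into a uniform one. Weyl's inequality then handles nonlinear mappings. We replace the four steps by the single norm estimate (3), and use no auxiliary lemma.

- Theorem 1 is the affine theorem of [1] at full strength. Its proof also removes the need for a spectral gap (Remark 1).
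- Theorem 2 gives both upper bounds on $\beta_F$ asserted in the nonlinear theorem of [1].
- Theorem 3 is a sharp, corrected form of the Morse–Bott theorem of [1].
- Corollary 2 gives the resulting improvement in condition number and convergence rate.

Some accompanying claims of [1] cannot be proved as printed. Appendix A gives counterexamples to its Theorem 3 and Corollary 3, and to the claimed ordering of the two bounds in its Theorem 2.

### 1.2 Related Work

The linear algebra involved is classical. Eckart's inequality [2] relates a Rayleigh quotient, a spectral gap and the overlap with an extreme eigenvector, and the bound of [1] is a version of it for singular values. Moving extreme eigenvalues while keeping the eigenvectors is Hotelling's deflation [3]. Splitting a matrix at a spectral threshold is a standard device for Ky Fan norms [4, Section IV.2]. Argentati, Knyazev, Paige and Panayotov [5] split a compressed matrix along an invariant subspace and estimate the pieces through principal angles, in order to bound the displacement of Ritz values from above. We claim none of these devices as new.

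In optimisation, Ciaramella and Vanzan [6] show that exact variable elimination does not worsen the conditioning of a strongly convex problem. Bhaya, Mirandola and Verdun [7, Proposition D.3] bound the smoothness of a reparametrised objective by the chain rule. Neither bound includes a gain from the spectral gap. The angle in Theorem 3 is the Friedrichs angle, whose use in bounding the smallest nonzero singular value of a product is well established; see, for example, [8, 9]. The convergence argument follows Polyak [10] and uses a result of Rebjock and Boumal [11].

## 2 Setup, Notation, and Preliminaries

Let $f:\mathbb R^n\to\mathbb R$ be $C^2$ with minimum value $0$. Let $\mathcal S=f^{-1}(0)$, and let $\mathcal N$ be a compact neighbourhood of a minimiser. Norms without a subscript are Euclidean norms or the induced operator norms. All projectors are orthogonal.

**Definition 1 (Morse–Bott Property).** For $\mu>0$, the function $f$ is *$\mu$-MB* at $x\in\mathcal S$ if $\mathcal S$ is a $C^1$ submanifold near $x$, $\ker\nabla^2f(x)=\mathrm T_x\mathcal S$, and every positive eigenvalue of $\nabla^2f(x)$ is at least $\mu$.

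Theorems 1 and 2 need neither this property nor the Polyak–Łojasiewicz condition assumed in [1].

### 2.1 Reduction Mappings and Their Smoothness Constants

Write $x=(x_1,x_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$.

**Definition 2 (Reduction Mapping).** Given a $C^2$ map $\Psi:\mathbb R^{n_1}\to\mathbb R^{n_2}$, put $\Phi(x_1)=(x_1,\Psi(x_1))$ and $F=f\circ\Phi$. Let $\mathcal M_F$ be the graph of $\Psi$, and assume that $\mathcal M_F^{\rm loc}=\mathcal M_F\cap\mathcal N$ meets $\mathcal S$. The *pullback metric* is $R=\mathrm D\Phi^\top\mathrm D\Phi\succeq I$, with norm $\|u\|_R=\|\mathrm D\Phi\,u\|$.

The set $\mathcal N_F=\Phi^{-1}(\mathcal N)$ is compact. Let $m^{(\Phi)}$ and $M^{(\Phi)}$ be the smallest and largest eigenvalues of $R$ over this set. As in [1, Appendix C], the smoothness constants are

$$\beta_f=\max_{x\in\mathcal N}\|\nabla^2f(x)\|,\qquad \beta_F=\max_{x_1\in\mathcal N_F,\ \|u\|_R=1}\bigl|u^\top\nabla^2F(x_1)\,u\bigr|.\tag{1}$$

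For affine $\Psi$ the metric is constant, and the Riemannian gradient $R^{-1}\nabla F$ has an $R$-self-adjoint derivative of norm at most $\beta_F$. It is therefore $\beta_F$-Lipschitz in $\|\cdot\|_R$ along every segment in $\mathcal N_F$. For nonlinear $\Psi$, the covariant Hessian gives a constant different from (1), which is treated in Appendix A.3.

**Notation.** At a point $x=\Phi(x_1)$, we write $A=\nabla^2f(x)$ and $T=\mathrm T_x\mathcal M_F$. The projector onto $T$ is $P$.

Differentiating $t\mapsto f(\Phi(x_1+tu))$ twice at $t=0$ gives

$$u^\top\nabla^2F(x_1)\,u=w^\top PAP\,w+\bigl\langle\nabla_{x_2}f(x),\mathrm D^2\Psi(x_1)[u,u]\bigr\rangle,\tag{2}$$

where $w=\mathrm D\Phi(x_1)u$ satisfies $Pw=w$ and $\|w\|=\|u\|_R$.

## 3 Main Results

We begin with the top of the spectrum, for affine and then nonlinear mappings, and turn afterwards to the smallest positive eigenvalue.

### 3.1 Smoothness under Affine Reduction Mappings

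Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$. Let $\Sigma_{\max}$ be the span of the eigenvectors whose eigenvalues have modulus $\sigma_1$, and put $p=\dim\Sigma_{\max}$.

**Theorem 1 (Smoothness Bound for Affine Mappings [1, Theorem 1]).** *Let $\Psi$ be affine. Suppose that there are $\varepsilon\in(0,1]$ and $\Delta_{\max}>0$ such that, at every point of $\mathcal M_F^{\rm loc}$:*

1. *$\|Pv\|\le1-\varepsilon$ for every unit vector $v\in\Sigma_{\max}$;*
2. *$\sigma_1-\sigma_{p+1}\ge\Delta_{\max}$.*

*Then*

$$\beta_F\le\beta_f-\Delta_{\max}(2\varepsilon-\varepsilon^2)<\beta_f.$$

**Proof.** Put $\tau=\beta_f-\Delta_{\max}$, so that $\tau\ge\sigma_{p+1}$ by condition 2. Write $A=B+E$, where $B$ is obtained from $A$ by moving each eigenvalue to the nearest point of $[-\tau,\tau]$. Then $\|B\|\le\tau$ and $\|E\|\le\Delta_{\max}$. Only eigenvalues belonging to $\Sigma_{\max}$ can move, so $E=\Pi E\Pi$, where $\Pi$ is the projector onto $\Sigma_{\max}$. Condition 1 says that $P\Pi$, and hence its transpose $\Pi P$, has norm at most $1-\varepsilon$. Therefore

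$$\|PAP\|\le\|B\|+\|P\Pi\|\,\|E\|\,\|\Pi P\|\le\beta_f-\Delta_{\max}+\Delta_{\max}(1-\varepsilon)^2.\tag{3}$$

The last term of (2) vanishes, so the right-hand side of (3) bounds $\beta_F$. ∎

The Hessian may be indefinite, and $p$ may vary from point to point. The bound is attained (Appendix A.4).

**Remark 1 (No Gap Is Needed).** The gap served only to locate the range of $E$. Take any level $\tau\in[0,\beta_f]$, and let $\Pi$ project onto the span of the eigenvectors with eigenvalues of modulus greater than $\tau$. If $\|P\Pi\|\le c$ throughout $\mathcal M_F^{\rm loc}$, the same estimate gives

$$\beta_F\le\tau+(\beta_f-\tau)c^2.$$

This matters when the large eigenvalues cluster. If $A=\operatorname{diag}(1,99,100)$ and $\mathcal M_F$ is the first axis, Theorem 1 gives $\beta_F\le99$, whereas $\tau=1$ gives the exact value $1$.

### 3.2 Smoothness under Nonlinear Reduction Mappings

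The derivation of (3) did not use that $\Psi$ is affine. For a general mapping, only the last term of (2) remains to be bounded.

**Theorem 2 (Smoothness Bound for Nonlinear Mappings; cf. [1, Theorem 2]).** *Let $\Psi$ be $C^2$, and assume conditions 1 and 2 of Theorem 1. Suppose that $\|\mathrm D^2\Psi\|\le Q$ on $\mathcal N_F$ and $\|\nabla_{x_2}f\|\le Z$ on $\mathcal M_F^{\rm loc}$. Then*

$$\beta_F\le\beta_f-\Delta_{\max}(2\varepsilon-\varepsilon^2)+\frac{QZ}{m^{(\Phi)}}.\tag{4}$$

*If also $QZ/\lambda_{\min}(R)<\delta:=\|A\|-\|PAP\|$ at every point of $\mathcal M_F^{\rm loc}$, then $\beta_F<\beta_f$.*

**Proof.** Evaluate (2) at a pair $(x_1,u)$ attaining $\beta_F$ in (1). Since $\|w\|=1$ and $\|u\|^2\le1/\lambda_{\min}(R)$,

$$\beta_F\le\|PAP\|+QZ/\lambda_{\min}(R).$$

Now (3) gives (4). Under the additional hypothesis, the right-hand side is less than $\|A\|\le\beta_f$. ∎

In [1], the two conclusions are printed as a chain, with the right-hand side of (4) less than $\beta_f$. That comparison is equivalent to $QZ/m^{(\Phi)}<\Delta_{\max}(2\varepsilon-\varepsilon^2)$, which the hypothesis on $\delta$ does not imply (Appendix A.2).

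**Corollary 1 (Euclidean Smoothness Bound).** *In the setting of (4), the constant $\beta_F^{(E)}=\max_{\mathcal N_F}\|\nabla^2F\|$ satisfies $\beta_F^{(E)}\le M^{(\Phi)}\beta_F$ and*

$$\beta_F^{(E)}\le M^{(\Phi)}\bigl[\beta_f-\Delta_{\max}(2\varepsilon-\varepsilon^2)\bigr]+QZ.$$

*For affine $\Psi$ one may take $Q=0$.*

**Proof.** If $\|u\|=1$, then $\|w\|^2=\|u\|_R^2\le M^{(\Phi)}$. Use (1) for the first bound, and (2) and (3) for the second. ∎

### 3.3 The Morse–Bott Constant under Reduction Mappings

Let $x\in\mathcal S\cap\mathcal M_F^{\rm loc}$, so that $\nabla f(x)=0$ and $A\succeq0$. Put $K=\ker A$. By (2), the isometry $\mathrm D\Phi$ identifies the reduced Hessian with the form $w^\top Aw$ on $T$, whose kernel is $T\cap K$. The positive eigenvalues of $R^{-1}\nabla^2F$ are thus the eigenvalues of this form on $W=T\cap(T\cap K)^\perp$. Define

$$\mu_F=\inf w^\top Aw,\qquad s=\inf\|P_{K^\perp}w\|,$$

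where both infima run over all such $x$ and all unit $w\in W$. We exclude the trivial case in which $W=\{0\}$ at every such point.

The intersection is *clean* if $\mathcal S\cap\mathcal M_F$ is a $C^1$ submanifold with tangent spaces $T\cap K$. In that case, which is the setting of [1], $\mu_F$ is the Morse–Bott constant of $F$ in the pullback metric. The number $s$ is the infimum of the sine of the Friedrichs angle between $T$ and $K$.

**Theorem 3 (Sharp Bound on the Morse–Bott Constant).** *Let $\varepsilon\in(0,1]$ and $\Delta_{\min}>0$. Suppose that, at every point of $\mathcal S\cap\mathcal M_F^{\rm loc}$, the function $f$ is $\mu_f$-MB and the smallest positive eigenvalue $\lambda$ of $A$ has the following properties:*

1. *$\|Pv\|\le1-\varepsilon$ for every unit vector $v$ with $Av=\lambda v$;*
2. *every positive eigenvalue other than $\lambda$ is at least $\lambda+\Delta_{\min}$.*

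*Then*

$$\mu_F\ge\mu_fs^2+\Delta_{\min}\max\{0,\ s^2-(1-\varepsilon)^2\}.\tag{5}$$

*In particular, if $s=1$, then $\mu_F\ge\mu_f+\Delta_{\min}(2\varepsilon-\varepsilon^2)>\mu_f$.*

**Proof.** Let $\Pi$ be the projector onto the eigenspace of $\lambda$. Raising this eigenvalue by $\Delta_{\min}$ gives

$$A+\Delta_{\min}\Pi\succeq(\mu_f+\Delta_{\min})P_{K^\perp}.$$

A unit vector $w\in W$ has $\|\Pi w\|\le\|\Pi P\|\le1-\varepsilon$. Hence

$$w^\top Aw\ge(\mu_f+\Delta_{\min})s^2-\Delta_{\min}(1-\varepsilon)^2.$$

Also $w^\top Aw\ge\mu_fs^2$, because $A\succeq\mu_fP_{K^\perp}$. ∎

**Remark 2 (When the Published Constant Holds).** Theorem 3 of [1] asserts the last conclusion without assuming $s=1$. However, a direction normal to $\mathcal S\cap\mathcal M_F$ inside $\mathcal M_F$ can be almost tangent to $\mathcal S$, and then it has almost no curvature (Appendix A.1). If $K\subseteq T$, then $W\perp K$. So $s=1$ when the minimisers are isolated, and whenever $\mathcal M_F$ locally contains $\mathcal S$. The latter holds if $\Psi(x_1)$ is the unique minimiser of $f(x_1,\cdot)$.

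## 4 Convergence Rates and Discussion

Consider gradient descent in the pullback metric,

$$x_1^{(t+1)}=x_1^{(t)}-\beta_F^{-1}R\bigl(x_1^{(t)}\bigr)^{-1}\nabla F\bigl(x_1^{(t)}\bigr).\tag{6}$$

**Corollary 2 (Faster Local Linear Convergence).** *Assume the hypotheses of Theorem 1, or all those of Theorem 2. Assume also those of Theorem 3, with $s=1$ and a clean intersection. Then*

$$\kappa_F:=\beta_F/\mu_F<\beta_f/\mu_f=:\kappa_f.$$

*Let $\kappa>\kappa_F$ and $\Phi(\bar x_1)\in\mathcal S\cap\operatorname{int}\mathcal N$. If $x_1^{(0)}$ is close enough to $\bar x_1$, the iterates (6) satisfy*

$$F\bigl(x_1^{(t)}\bigr)\le(1-1/\kappa)^tF\bigl(x_1^{(0)}\bigr).$$

The comparison follows from $\beta_F<\beta_f$ and $\mu_F>\mu_f$. The rate is proved in Appendix B. Any $\kappa\in(\kappa_F,\kappa_f)$ improves on the factor $1-1/\kappa_f$ in the standard guarantee for $f$ [10].

### 4.1 Limitations and Future Directions

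The results are local and require exact evaluation of $\Psi$. They count iterations and ignore the cost of solving linear systems in $R$. When $s<1$, a reduction can improve smoothness while worsening the condition number. It would therefore be useful to estimate $s$ for reductions that fix a symmetry, since their graphs cut across the solution manifold.

## 5 Conclusion

The smoothness theorem of Markou, Ajanthan and Gould follows from clipping the Hessian and applying the triangle inequality. The proof keeps the optimal constant and works at any clipping level. At the lower end of the spectrum, the kernel of the Hessian introduces a second angle, and Theorem 3 gives its exact worst-case effect.

## References

[1] E. Markou, T. Ajanthan, and S. Gould, "Sharper convergence rates for nonconvex optimisation via reduction mappings," *Advances in Neural Information Processing Systems*, 2025. arXiv:2506.08428.

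[2] C. Eckart, "The theory and calculation of screening constants," *Physical Review*, vol. 36, pp. 878–892, 1930.

[3] H. Hotelling, "Analysis of a complex of statistical variables into principal components," *Journal of Educational Psychology*, vol. 24, 1933.

[4] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[5] M. E. Argentati, A. V. Knyazev, C. C. Paige, and I. Panayotov, "Bounds on changes in Ritz values for a perturbed invariant subspace of a Hermitian matrix," *SIAM Journal on Matrix Analysis and Applications*, vol. 30, 2008. arXiv:math/0610498.

[6] G. Ciaramella and T. Vanzan, "Variable reduction as a nonlinear preconditioning approach for optimization problems," arXiv:2409.01032, 2024.

[7] A. Bhaya, H. Mirandola, and C. M. Verdun, "Geodesic methods for constraint-preserving optimization via parametrization-induced geometry," arXiv:2612.13456, 2026.

[8] F. Deutsch, "The angle between subspaces of a Hilbert space," in *Approximation Theory, Wavelets and Applications*, pp. 107–130, Kluwer, 1995.

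[9] J. Antezana, G. Corach, M. Ruiz, and D. Stojanoff, "Weighted projections and Riesz frames," *Linear Algebra and its Applications*, vol. 402, 2005.

[10] B. T. Polyak, "Gradient methods for minimizing functionals," *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, vol. 3, no. 4, pp. 643–653, 1963.

[11] Q. Rebjock and N. Boumal, "Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions," *Mathematical Programming*, 2024. arXiv:2303.00096.

## Appendix A: Examples

In A.1–A.3, $f$ is a positive semidefinite quadratic with a line of minimisers, so it satisfies the standing assumptions of [1]. In all three cases $\beta_f=4$ and $\Delta_{\max}=\varepsilon=1$.

### A.1 A Reduction That Worsens the Condition Number

On $\mathbb R^5$, with $\mathcal N=[-1,1]^5$ and a slope $r>0$, take

$$f(z)=\tfrac12\bigl(3z_2^2+3z_3^2+z_4^2+4z_5^2\bigr),\qquad\Phi(a,b)=(a,b,ra,0,0).$$

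The set $\mathcal S$ is the first axis, and it meets $\mathcal M_F$ cleanly at the origin. We have $\mu_f=1$ and $\Delta_{\min}=2$. The eigenvectors $e_4$ and $e_5$ of the extreme positive eigenvalues are both orthogonal to $T$. Moreover, $\delta=1$ and $Q$ may be arbitrarily small. Thus all hypotheses of Theorems 1–3 of [1] hold, and they would give $\mu_F\ge3$ and $\kappa_F<4$. But

$$R^{-1}\nabla^2F=\operatorname{diag}\Bigl(\frac{3r^2}{1+r^2},\,3\Bigr),\qquad\kappa_F=1+r^{-2}.$$

At $r=1/2$ we get $\mu_F=3/5<\mu_f$ and $\kappa_F=5>\kappa_f$, and $\kappa_F\to\infty$ as $r\to0$. Here $s^2=r^2/(1+r^2)$, so (5) is an equality.

### A.2 The Two Nonlinear Bounds Do Not Form a Chain

On $\mathbb R^4$, with $\mathcal N=[-1,1]^4$, take

$$f(z)=\tfrac12\bigl(z_1^2+3z_2^2+4z_3^2\bigr),\qquad\Phi(a)=(a,a^2/2,0,0).$$

Then $Q=1$, $Z=3/2$ and $m^{(\Phi)}=1$. For $|a|\le1$,

$$\delta=4-\frac{1+3a^2}{1+a^2}\ge2>\frac{QZ}{m^{(\Phi)}}.$$

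Both conclusions of Theorem 2 therefore hold, but the right-hand side of (4) is $9/2>\beta_f$.

### A.3 The Covariant Hessian

Theorem 2 concerns the constant (1), which is the one estimated in the proof in [1]. It fails if $\nabla^2F$ is replaced by the covariant Hessian with no other change. On $\mathbb R^3$, with $\mathcal N=[-4,4]^3$, take

$$f(z)=\tfrac12\bigl(3z_1^2+4z_3^2\bigr),\qquad\Phi(a)=(a,5a-2a^2,0).$$

Here $Q=4$, $\delta\ge1$, and $Z$ may be arbitrarily small. We have $F=3a^2/2$ and $R=1+(5-4a)^2$. The second derivative of $F$ with respect to arc length is $F''/R-F'R'/(2R^2)$. At $a=1$ it equals $9/2>\beta_f$.

The remedy is to change $Z$. The second fundamental form of the graph is $(I-P)\bigl(0,\mathrm D^2\Psi[u,u]\bigr)$. The covariant Hessian is therefore given by (2), with $\nabla_{x_2}f$ replaced by the $x_2$-block of $(I-P)\nabla f$. If $Z$ bounds that block, Theorem 2 and its proof apply unchanged to the covariant Hessian.

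### A.4 Sharpness of the Constants

For Theorem 1, let $0<\Delta\le\beta$ and $c=1-\varepsilon$. Restrict $f(z)=\tfrac12\bigl((\beta-\Delta)z_1^2+\beta z_2^2\bigr)$ to the line spanned by $(\sqrt{1-c^2},c)$. Then $\beta_F=\beta-\Delta(2\varepsilon-\varepsilon^2)$.

For Theorem 3, let $\mu,\Delta>0$, $0<s\le1$ and $c=\min\{s,1-\varepsilon\}$. Restrict $f(z)=\tfrac12\bigl(\mu z_2^2+(\mu+\Delta)z_3^2\bigr)$ to the line spanned by $(\sqrt{1-s^2},c,\sqrt{s^2-c^2})$. This line is a graph over any coordinate in which its direction is nonzero. We obtain $\mu_F=\mu s^2+\Delta(s^2-c^2)$, which is equality in (5).

## Appendix B: Proof of the Rate in Corollary 2

We use the following result [11, Propositions 2.3, 2.4 and 2.8]. If a $C^2$ function $h$ on a Euclidean space is $\mu$-MB at a minimiser $\bar y$, then for every $0<\mu'<\mu$ the inequality $\|\nabla h\|^2\ge2\mu'(h-h(\bar y))$ holds on a neighbourhood of $\bar y$.

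Choose $\theta\in(0,1)$ with $(1-\theta)^2/\kappa_F\ge1/\kappa$, and put $g=R^{-1}\nabla F$. Apply the quoted result to $F$ with the constant inner product $R(\bar x_1)$. Since $R$ is continuous, there is a ball $U\subseteq\mathcal N_F$ centred at $\bar x_1$ such that, for all $y,z\in U$,

$$\|g(y)\|_{R(y)}^2\ge2(1-\theta)\mu_FF(y),\qquad R(z)\preceq(1+\theta)R(y).$$

As $g$ is continuous and $g(\bar x_1)=0$, there is a smaller concentric ball $U'$ on which $y^+=y-g(y)/\beta_F$ lies in $U$. For $y\in U'$, Taylor's theorem and (1) give

$$0\le F(y^+)\le F(y)-\frac{1-\theta}{2\beta_F}\|g(y)\|_{R(y)}^2\le(1-1/\kappa)F(y).\tag{7}$$

Since $R\succeq I$, the first two inequalities in (7) imply $\|y^+-y\|\le C\sqrt{F(y)}$, where $C^2=2/((1-\theta)\beta_F)$. The total length of the steps, up to and including a first exit from $U'$, is thus at most

$$C\sqrt{F\bigl(x_1^{(0)}\bigr)}\sum_{t\ge0}(1-1/\kappa)^{t/2}.$$

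This tends to $0$ as $x_1^{(0)}\to\bar x_1$. For a sufficiently close starting point no exit can occur, and (7) holds at every step. ∎
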